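# On Nondegenerate Attractors of the Limit Models of UMDA and FDA With Two-Tournament Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the infinite-population (limit) models of the univariate marginal distribution algorithm (UMDA) and the chain factorized distribution algorithm (FDA) with two-tournament selection. For certain large numbers of variables, we construct injective unimodal functions on which the uniform distribution is an asymptotically stable fixed point of the limit model of UMDA. Nearby orbits approach it at rate $O(t^{-1/4})$. Slow convergence is unavoidable: for no objective function does a stable nondegenerate fixed point of this model attract all nearby orbits at a summable rate. On other injective unimodal functions, the orbit of the uniform distribution never converges. After rescaling, some of its marginals approximately follow any prescribed continuous vector field that points into a ball. On each such fixed function, the expected time until finite-population UMDA degenerates is exponential in the smaller of its two population sizes. Asymptotically stable nondegenerate fixed points and open sets of nonconvergent orbits also occur for FDA. All the examples use interactions of high order.**

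***Index Terms*—Estimation of distribution algorithms (EDAs), heuristic function, nonconvergence, stability, tournament selection.**

## I. Introduction

Estimation of distribution algorithms (EDAs) repeatedly sample a probability model, select good samples, and refit the model. UMDA [2] fits a product distribution, and the version of FDA [3] considered here fits a Markov chain. With an infinite population, a generation becomes a deterministic map, called the heuristic function. Its fixed points are of two kinds.

- *Degenerate distributions*, which are concentrated on one solution. For two-tournament selection, Zhang [1] proved that these are asymptotically stable in UMDA at strict local maxima, and unstable at points that are not local maxima.
- *Nondegenerate distributions.* Zhang proved that FDA has no such fixed point if the objective function is injective and additively decomposable along the chain. Fixed points of this kind were not analyzed for UMDA or for general functions, and global behavior was left open.

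González *et al.* [4] obtained a similar classification of degenerate points for population-based incremental learning. Rastegar and Hariri [5] studied the differential equation of the compact genetic algorithm, which has the same vector field as Zhang's UMDA model up to a constant factor. They state that injective functions admit no nondegenerate stationary point [5, Th. 2, part 2]. Theorem 6 below is a counterexample to that statement. A survey is given in [6]. A related report [7] is known to us only through its citation in [5].

In population genetics, constant selection on product distributions is known to eliminate diversity under mild conditions [8], [9]. Cycles and chaos were recently reported for constant selection on haplotypes [10], a different model that involves no ranking.

There is a good reason to expect two-tournament selection to eliminate diversity as well. Like multipopulation replicator dynamics [11], its differential equation preserves a volume, and so has no asymptotically stable interior equilibrium. A discrete step, however, changes volume at second order, as Cheung and Piliouras showed for multiplicative weights [12]. Volume contraction alone does not give stability, because every direction must be controlled.

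The goal of this paper is to show that this second-order effect can control every direction, even on an injective function with a single local maximum. We obtain an asymptotically stable nondegenerate fixed point (Theorem 6), a general limit on how fast such a point can attract (Theorem 4), and robust nonconvergence from the uniform distribution (Theorem 7). To our knowledge, neither kind of attractor was previously known for these models.

Several ingredients are classical. We use nontransitive random variables [13], parities as nearly unbiased coins, and the fact that fluctuating factors of mean one have a shrinking product [14]. Embedding arbitrary dynamics in a restricted class of systems goes back to Smale [15] and was done for matrix games in [16].

## II. Preliminaries

Let $\Omega=\{-1,1\}^n$, and let $f:\Omega\to\mathbb R$ be maximized. We call $f$ *unimodal* if it has exactly one local maximum with respect to single bit flips. Two-tournament selection turns a probability density function (pdf) $p$ into

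$$p^s(x)=p(x)\Big[1+\sum_{x'}p(x')\operatorname{sgn}\big(f(x)-f(x')\big)\Big].$$

The heuristic function $\Phi_1$ of UMDA maps a product pdf $p$ to the product pdf with the univariate marginals of $p^s$. The heuristic function $\Phi_2$ of FDA maps a Markov chain pdf $p$ to the Markov chain pdf with the marginals $p^s(x_i,x_{i+1})$.

A fixed point is *stable* if orbits that start sufficiently close to it remain in any given neighborhood. It is *asymptotically stable* if, in addition, all nearby orbits converge to it.

We identify $p_u(x)=\prod_i(1+u_ix_i)/2$ with its mean $u\in[-1,1]^n$, so that $u=0$ is the uniform pdf. The maximum norm $\|\cdot\|$ gives a metric equivalent to the $L_1$ metric of [1]. For a polynomial $K(u,u')$, let $\mathcal DK$ be its gradient in $u$, evaluated at $u'=u$. Put

$$G(u,u')=\sum_{x,x'}p_u(x)p_{u'}(x')\operatorname{sgn}\big(f(x)-f(x')\big),\qquad F^f=\mathcal DG .$$

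Since $G(u,u)=0$ and $(1-u_i^2)\,\partial p_u(x)/\partial u_i=(x_i-u_i)p_u(x)$, we have

$$\Phi_1(u)_i=u_i+(1-u_i^2)F^f_i(u).\tag{1}$$

A polynomial vector field $F$ is *admissible* if each $F_i$ is independent of $u_i$ and has degree at most two in every other variable. Its *step* is the map (1) with $F$ in place of $F^f$.

The field $F^f$ is admissible. Indeed, $G$ is multilinear, which gives the degree bound. When $u_j=u'_j$ for all $j\ne i$, antisymmetry makes $G$ equal to $u_i-u_i'$ times a function of the other variables.

## III. Prescribing the Heuristic Function

The three lemmas of this section are proved in the Appendix.

### A. From Fields to Objective Functions

*Lemma 1:* Let $F^{(1)},F^{(2)}$ be admissible fields on $\mathbb R^N$ with rational coefficients. For every sufficiently large $L$, there are $\varepsilon\in[L^{-3},2L^{-3}]$ and an injective unimodal $f$ on $n=NL$ bits with the following property. Split $u$ into consecutive groups $u^1,\dots,u^L\in\mathbb R^N$. If $\|u\|\le1/2$, then the $l$th group of $F^f(u)$ differs from

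$$\varepsilon F^{(1)}(u^l)+\varepsilon^2F^{(2)}(u^l)$$

by at most $2^{-\sqrt n}\|u\|^{10}$.

It therefore suffices to design admissible fields whose behavior survives a weak coupling between many copies.

### B. Leaders and Followers

In an admissible field, no variable acts on itself. We get around this by giving each variable followers that act in its place.

Let $d\ge3$, let $D$ be even, and write $u=(m,v)\in\mathbb R^d\times\mathbb R^D$. Let the linear forms $\ell_1,\dots,\ell_{D-1}$ run cyclically through $m_1,\dots,m_d$, and put $\ell_D=m_1+\dots+m_d$. The *deviation* of the follower $v_j$ is $\delta_j=v_j-\ell_j(m)$. Let $M=\{\delta=0\}$, and let $\bar u_i(m)$ be the value of $u_i$ on $M$. Define

$$P_0=(1-\ell_D^2)\prod_{\alpha=1}^d(1-m_\alpha^2),\qquad P=P_0^2,\qquad \Lambda=\sum_{i=1}^{d+D}\log(1-\bar u_i^2)-\log P .$$

For a polynomial $q(m)$, form $q^{[i]}(u)$ by replacing the factors $m_\alpha$ of each monomial by distinct followers $v_j\neq u_i$ with $\ell_j=m_\alpha$. This is possible if $D$ is large in terms of $d$ and $\deg q$. The result is multilinear, is independent of $u_i$, and equals $q$ on $M$.

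*Lemma 2:* Let $W:\mathbb R^d\to\mathbb R^d$ and $c:\mathbb R^d\to\mathbb R$ be polynomials with rational coefficients. Let $D$ exceed a bound depending only on $d$ and their degrees. Then there is an admissible field with rational coefficients whose step, on bounded sets, produces the increments

$$\Delta m=PW+O(\|\delta\|),\qquad \Delta\delta_j=a_j\delta_j+O(\|\delta\|^2),$$

where

$$a_j(m)=P\left[\frac{W\cdot\nabla\Lambda-\operatorname{div}W}{D}+(-1)^jc\right].$$

If $W$ has no terms of degree below three and $c$ has none below two, the two errors are $O(\|u\|^2\|\delta\|)$ and $O(\|u\|\|\delta\|^2)$.

Thus, contracting the leaders expands the deviations, but the expansion is shared among $D$ of them. An oscillating $c$ will overcome it.

### C. A Rotation That Contracts the Deviations

Write $m=m^*+\rho\xi$, where $\|m^*\|\le\rho$ and $\xi=(\zeta,z)\in\mathbb C\times\mathbb R^{d-2}$. Put $R=|\zeta|^2$. For a real polynomial $b(\xi)$ and a polynomial vector $Z(\xi)$, let

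$$W_1=(\mathrm iR\zeta,0),\qquad W_2=(b\zeta,Z),\qquad c=\operatorname{Re}\zeta^2 .$$

Note that $\operatorname{div}W_1=0$. Apply Lemma 2 to the pairs $(\rho W_1(\xi),c(\xi))$ and $(\rho W_2(\xi),0)$, and add the resulting fields with weights $h$ and $h^2$. Apart from the errors, a step moves $\xi$ by $hPW_1+h^2PW_2$ and multiplies $\delta_j$ by $1+A_j$, where

$$A_j=hP\left[\frac{W_1\cdot\nabla\Lambda}{D}+(-1)^jc\right]+h^2P\,\frac{W_2\cdot\nabla\Lambda-\operatorname{div}W_2}{D}.\tag{2}$$

Derivatives in (2) are taken in $\xi$. A superscript $+$ will denote a value after one step.

*Lemma 3:* Fix $b$, $Z$, and $D$. There are functions $\Gamma_j(\xi)$, depending on $h,\rho,m^*$, with the following properties on every bounded set of $\xi$. For small $h$ and $\rho$, we have $|\Gamma_j|\le1$. If

$$\zeta^+=(1+\mathrm ihPR+h^2Pb)\zeta+O(h^{11/4}),\qquad z^+=z+O(h^2),\tag{3}$$

then

$$R^+=R+h^2R(R^2+2b)+o(h^2),\tag{4}$$

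$$(1+A_j)\,e^{\Gamma_j(\xi)-\Gamma_j(\xi^+)}=1-h^2k+o(h^2),\qquad k=\frac{R^2}{4}+\frac{\operatorname{div}W_2}{D}.\tag{5}$$

For fixed constants in (3), these estimates are uniform as $(h,\rho)\to0$.

Hence $e^{-\Gamma_j}\delta_j$ contracts wherever $k>0$. The term $R^2/4$ is due to discrete time, and it does not decrease with $D$.

## IV. Nondegenerate Attractors of the Limit Models

### A. Fixed Points of $\Phi_1$

We begin with a lower bound that holds for every objective function.

*Theorem 4:* Let $u^*$ be an asymptotically stable nondegenerate fixed point of $\Phi_1$. Let $Q$ be the face of $[-1,1]^n$ that contains $u^*$ in its relative interior. For Lebesgue-almost every $u\in Q$ sufficiently close to $u^*$,

$$\sum_{t\ge0}\|\Phi_1^t(u)-u^*\|=\infty .$$

*Proof:* By (1), $Q$ is invariant, and we restrict $\Phi_1$ to it. For each free coordinate $i$, we have $F_i^f(u^*)=0$, and $F_i^f$ is independent of $u_i$. So the Jacobian at $u^*$ has unit diagonal, and its trace is $\dim Q\ge1$. Stability excludes eigenvalues of modulus greater than one. Therefore, all eigenvalues equal one.

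It follows that on some neighborhood $U_0$ of $u^*$, the map is injective and has Jacobian determinant at least $\exp(-C\|u-u^*\|)$. Choose a neighborhood $U$ whose orbits stay in $U_0$ and converge to $u^*$.

Suppose that the sum is finite on a subset of $U$ of positive measure. By Egorov's theorem, there is a compact set $S$ of positive measure on which the sum is bounded by a constant $C'$ and the convergence is uniform. Then $\operatorname{vol}\Phi_1^t(S)\ge e^{-CC'}\operatorname{vol}S$ for all $t$, although $\Phi_1^t(S)$ shrinks to a point. This is a contradiction. ■

So linearization can never establish the asymptotic stability of such a point. Our example instead reduces to the following nonlinear system.

*Lemma 5:* Let $D\ge24$ and $k=(1/4-6/D)R^2+z^4/D$. Consider solutions with $R,Y\ge0$ of

$$\dot R=R(6z^4-R^2),\quad \dot z=-z^5+\theta_1w,\quad \dot w=-kw+\theta_2Y,\quad \dot Y=-2kY,\tag{6}$$

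where $\theta_1,\theta_2$ are measurable functions of time with values in $[e^{-3},e^3]$. The solutions starting in a bounded set are bounded and tend to zero, uniformly in the initial point and in $\theta_1,\theta_2$.

*Proof:* See the Appendix. ■

*Theorem 6:* For every sufficiently large multiple $n$ of a fixed integer, there is an injective unimodal function on $n$ bits for which the uniform pdf is an asymptotically stable fixed point of $\Phi_1$. All orbits starting near it satisfy $\|u(t)\|=O(t^{-1/4})$.

*Proof:* *Step 1: The function.* Take $d=3$, $m^*=0$, $b=3z^4-R^2$, $Z=-z^5$, and a large even $D\ge24$. Then $\operatorname{div}W_2=z^4-6R^2$, so the functions $k$ in Lemmas 3 and 5 agree.

Let $F^{(1)}$ be the field that Lemma 2 gives for $(W_1(m),c(m))$. Let $F^{(2)}$ be the field that it gives for $(W_2(m),0)$, plus the field $F^\circ$ with components

$$F_i^\circ=\begin{cases}\sum_{j\ge2}\delta_j^2,&u_i=v_1,\\ \delta_1\big(1+(\bar u_i^2)^{[i]}\big),&\bar u_i\text{ involves }m_3,\\ 0,&\text{otherwise.}\end{cases}$$

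The field $F^\circ$ is admissible, because $\delta_1=v_1-m_1$ and no other $\delta_j$ involves $v_1$. Apply Lemma 1, and keep $L$, $\varepsilon$, and $f$ fixed from now on. Both fields and the error in Lemma 1 vanish at $0$, so $0$ is a fixed point.

*Step 2: One generation at scale $\rho$.* Let $U_\rho$ be the set on which every group satisfies

$$\|m\|\le\rho,\qquad|\delta_1|\le\rho^5,\qquad|\delta_j|\le\rho^{9/2}\quad(j\ge2).$$

These sets form a neighborhood basis at $0$. Put $m=\rho\xi$ and $h=\varepsilon\rho^2$. The polynomials $W_1,c,W_2$ are homogeneous of degrees $3,2,5$. Hence, apart from $F^\circ$, the main terms of a step are those of Section III-C.

Fix $C$, and consider one group of a point of $U_{C\rho}$ as $\rho\to0$. The errors of Lemmas 1 and 2 total $O(\rho^{13/2})$ in $m$ and $O(\rho^{10})$ in $\delta$. Also,

$$(1-u_i^2)\big(1+(\bar u_i^2)^{[i]}\big)=1+O(\|u\|\|\delta\|+\|u\|^4)=1+O(\rho^4).$$

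Therefore, $\varepsilon^2F^\circ$ leaves $m_1,m_2$ unchanged and adds

- $\varepsilon^2\delta_1+O(\rho^9)$ to $m_3$,
- $\varepsilon^2\sum_{j\ge2}\delta_j^2+O(\rho^{11})$ to $\delta_1$, and
- $O(\rho^9)$ to every other $\delta_j$.

The error in $\zeta$ is $O(\rho^{11/2})=O(h^{11/4})$, so (3) holds. Define

$$w=\rho^{-5}e^{-\Gamma_1}\delta_1,\qquad Y=\rho^{-9}\sum_{j\ge2}e^{-2\Gamma_j}\delta_j^2 .$$

Since $h^2=\varepsilon^2\rho^4$, the estimates above and Lemma 3 give

$$\begin{aligned}R^+&=R+h^2R(6z^4-R^2)+o(h^2),& z^+&=z+h^2(-z^5+\theta_1w)+o(h^2),\\ w^+&=w+h^2(-kw+\theta_2Y)+o(h^2),& Y^+&=Y-2h^2kY+o(h^2).\end{aligned}\tag{7}$$

Here $\theta_1=e^{\Gamma_1(\xi)}$, and $\theta_2$ is a weighted average of the numbers $e^{2\Gamma_j(\xi)-\Gamma_1(\xi^+)}$. Both lie in $[e^{-3},e^3]$.

*Step 3: Halving the scale.* Put

$$\mathcal N=\max\{R^{1/2},\,|z|,\,(e|w|)^{1/5},\,(e^2Y)^{1/9}\}.$$

If $\mathcal N\le a$ in every group, then $u\in U_{a\rho}$. Points of $U_\rho$ have $R\le2$, $|z|\le1$, $|w|\le e$, and $Y\le e^2D$. By Lemma 5, there are $C\ge2$ and $T$ such that all solutions of (6) with such initial values satisfy $\mathcal N\le C-1$ at all times and $\mathcal N\le1/4$ at time $T$.

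We claim that, for all small $\rho$, an orbit starting in $U_\rho$ stays in $U_{C\rho}$ for $\lceil T/h^2\rceil$ generations and is then in $U_{\rho/2}$.

Suppose not, and take counterexamples with $\rho\to0$. Stop each after $\lceil T/h^2\rceil$ generations or at its first exit from $U_{C\rho}$, whichever is earlier. Choose a group that witnesses the failure, and interpolate its values $(R,z,w,Y)$ linearly in the time $h^2t$. By (7), these curves are uniformly Lipschitz. Along a subsequence, the stopping times converge, the curves converge uniformly, and the step functions $\theta_1,\theta_2$ converge weak-$*$ in $L^\infty$.

Passing to the limit in the summed form of (7) gives a solution of (6). It has $\mathcal N\ge C$ at some time or $\mathcal N\ge1/2$ at time $T$. This contradicts the choice of $C$ and $T$, and proves the claim.

Apply the claim to $\rho,\rho/2,\rho/4,\dots$. An orbit starting in $U_\rho$ never leaves $U_{C\rho}$, and after $O(16^l)$ generations it remains in $U_{C2^{-l}\rho}$. This gives stability, convergence, and the rate. ■

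*Remark 1:* By [1, Ths. 2 and 3], the only stable degenerate pdf for this function is the one at the global maximum. Yet no initial pdf sufficiently close to the uniform one leads there.

### B. Orbits of $\Phi_1$ That Never Converge

*Theorem 7:* Let $X$ be a continuous vector field on the closed Euclidean unit ball $\mathcal B\subset\mathbb R^q$, with $z\cdot X(z)<0$ on the boundary. Let $0<\eta<1/2$. There are an injective unimodal function on some number $n$ of bits and numbers $\rho,h,\nu\in(0,\eta)$ with the following property. Every sequence with $\|u(0)\|\le\nu$ and $\|u(t+1)-\Phi_1(u(t))\|\le\nu$ satisfies, for all $t$:

1) $\|u(t)\|\le\eta$;
2) the number $\zeta=1+(u_1+\mathrm iu_2)/\rho$ has $1/2\le|\zeta|^2\le2$, and its argument advances by between $h/4$ and $4h$ in each generation;
3) the vector $z=(u_3,\dots,u_{q+2})/\rho$ lies in $\mathcal B$, and
$$\|z(t+1)-z(t)-h^2X(z(t))\|\le\eta h^2 .$$

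In particular, no orbit starting near the uniform pdf converges.

*Proof:* Take $d=q+2$. Choose a polynomial field $Z(z)$ with rational coefficients that is within $\eta/2$ of $X$ and still points strictly inward. Put $b=(1-R-R^2)/2$ and $\mathcal K=\{1/2\le R\le2,\ z\in\mathcal B\}$. Since $R^2/4\ge1/16$ on $\mathcal K$, we can choose $D$ so large that Lemma 2 applies and $k\ge1/32$ on $\mathcal K$. This choice is independent of $\rho$.

Take a small rational $\rho$ and $m^*=(-\rho,0,\dots,0)$. Let $F^{(1)},F^{(2)}$ be the two fields of Section III-C. Apply Lemma 1, and set $h=\varepsilon$ and $\nu=h^5$. As $L\to\infty$, we have $h\to0$ and $2^{-\sqrt n}=o(h^5)$.

Let $\mathcal T$ be the set on which every group satisfies

$$\xi\in\mathcal K,\qquad e^{-\Gamma_j(\xi)}|\delta_j|\le h^2\quad(1\le j\le D).$$

For small $\rho$ and then large $L$, the set $\mathcal T$ contains $\{\|u\|\le\nu\}$ and lies in $\{\|u\|\le\eta\}$.

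Consider a perturbed step from $\mathcal T$. The errors of Lemmas 1 and 2 and the perturbation total $O(h^3)$ in $\xi$ and $O(h^5)$ in $\delta$. The constants depend on $\rho$ but not on $L$. For large $L$, the errors are thus at most $h^{11/4}$ and $h^{9/2}$, so (3) holds with constants independent of $\rho$. Lemma 3 gives

$$R^+=R+h^2[R(1-R)+o(1)],\qquad z^+=z+h^2[Z(z)+o(1)],$$

$$e^{-\Gamma_j(\xi^+)}|\delta_j^+|\le(1-h^2/64)h^2+e\,h^{9/2}\le h^2 .$$

The terms $o(1)$ become arbitrarily small when we choose $\rho$ small and then $L$ large. The fields $R(1-R)$ and $Z$ point strictly inward on the boundaries of $[1/2,2]$ and $\mathcal B$. Therefore, the step ends in $\mathcal T$.

By induction, the sequence stays in $\mathcal T$, which proves 1). Statements 2) and 3) concern the first group. They follow from (3), by which the argument advances by $hPR+o(h)$, and from the formula for $z^+$. ■

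For example, $X$ may be the Lorenz field in suitable affine coordinates.

Since Theorem 7 allows perturbations, it extends to finite populations. In each generation, UMDA draws $\lambda$ samples and holds $\mu$ independent tournaments between samples picked with replacement. The new $u$ is the mean of the winners. Put $\kappa=\min(\lambda,\mu)$.

*Corollary 8:* Fix a function from Theorem 7, and start UMDA from the uniform pdf. There is $\gamma>0$ such that, for all large $\kappa$, statements 1)–3) hold for the first $e^{\gamma\kappa}$ generations with probability at least $1-e^{-\gamma\kappa}$. The expected time until the pdf is degenerate is $e^{\Theta(\kappa)}$. For every function on $n$ bits, this expected time is at most $2^{n\kappa}$.

*Proof:* We use the bounded differences inequality [17]. If a function of $r$ independent variables changes by at most $a/r$ when one variable is altered, then it deviates from its mean by at least $y$ with probability at most $2\exp(-2ry^2/a^2)$.

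Given the samples, the expected $i$th bit of a winner is an average over $\lambda^2$ ordered pairs. The mean of this average is within $2/\lambda$ of $\Phi_1(u)_i$, and altering one sample changes it by at most $4/\lambda$. Apply the inequality to the samples and then to the winners. A generation deviates from $\Phi_1$ by more than $\nu$ with probability at most $4n\,e^{-\Omega(\nu^2\kappa)}$. A union bound and Theorem 7 give the first statement and the lower bound on the time.

For the upper bound, $r$ independent draws from one distribution on $\Omega$ all coincide with probability at least $2^{-nr}$. Apply this to the samples or to the winners. Each generation yields a degenerate pdf with probability at least $2^{-n\kappa}$. ■

*Remark 2:* By comparison, a neutral bit is absorbed after $\Theta(\mu)$ expected generations in UMDA with truncation selection [18]. Corollary 8 concerns the convergence of the model for fixed $n$. It does not bound the time at which the optimum is first sampled.

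### C. Fixed Points of $\Phi_2$

*Corollary 9:* There is an injective unimodal function for which $\Phi_2$ has an asymptotically stable nondegenerate fixed point. There is another for which a nonempty open set of Markov chain pdfs has nonconvergent orbits.

*Proof:* Take $f$ from Theorem 6. Order the strings $(x_1,y_1,x_2,\dots,y_{n-1},x_n)$ first by the binary value of $y$ and then by $f(x)$. The rank in this order is injective and unimodal.

For a Markov chain pdf $p$, let $u$ be the mean of $x$, and let $\pi$ be the probability that $y\ne\mathbf 1$. Given $y=\mathbf 1$, the $x_i$ are independent. So $p$ is within $L_1$ distance $O(\pi)$ of the pdf with $x\sim p_u$ and $y=\mathbf 1$.

Selection is Lipschitz in this distance, and $\Phi_2(p)$ has the univariate marginals of $p^s$. A winner has $y\neq\mathbf 1$ only if both contestants do. Hence

$$\pi^+\le n\pi^2,\qquad u^+=\Phi_1(u)+O(\pi).$$

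The pdf with $u=0$ and $\pi=0$ is therefore fixed, and the distance to it is of order $\|u\|+\pi$. Add the condition $\pi\le\rho^{10}$ to the definition of $U_\rho$. For small $\rho$, we have $\pi\le(\rho/2)^{10}$ from the first generation on. The proof of Theorem 6 already allows errors $O(\rho^{10})$ in $u$, so it gives asymptotic stability.

For the second statement, take $f$ from Theorem 7. If $\|u\|$ and $\pi$ are initially small enough, the term $O(\pi)$ never exceeds $\nu$, and Theorem 7 applies. ■

Thus, additive decomposability cannot be replaced by unimodality in [1, Ths. 10 and 11].

## V. Conclusion

The stability of degenerate pdfs does not determine the long-run behavior of the limit models with two-tournament selection, even on injective unimodal functions. UMDA can be attracted to the uniform pdf, necessarily slowly, or can move near it forever. Our examples need many variables and parities of high order. They also rely on the discrete step and do not address the limit of vanishing learning rate. The following questions remain.

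- What is the fastest possible rate of attraction to a nondegenerate fixed point? Theorem 6 achieves $O(t^{-1/4})$, and Theorem 4 excludes $O(t^{-a})$ for every $a>1$.
- Can UMDA behave in these ways on an additively decomposable function of bounded order?

## Appendix

*Proof of Lemma 1:* Constants may depend on $N$, $F^{(1)}$, and $F^{(2)}$. Write $u^S=\prod_{i\in S}u_i$.

*Step 1: The target.* Choose $\varepsilon\in[L^{-3},2L^{-3}]$ of the form $9Q2^{-a}$, where $Q$ is a common denominator of the coefficients and $a$ is an integer. The desired field on $\mathbb R^n$ is a sum of $O(L)$ terms $\beta u^Su^T\mathbf e_i$. In each term, $i\notin S\cup T$, all indices lie in one group, $\beta=O(L^{-3})$, and $\beta/9\in2^{-2a}\mathbb Z$.

Put $[\varphi,\psi]=\varphi(u)\psi(u')-\psi(u)\varphi(u')$. Then $\mathcal D[\varphi,\psi]=\psi\nabla\varphi-\varphi\nabla\psi$, and so

$$\mathcal D\big([u_iu^S,u^T]+[u_iu^T,u^S]\big)=2u^Su^T\mathbf e_i .$$

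Hence the desired field is $\mathcal DG_0$, where

$$G_0=\frac{9}{1024J^2}\sum_{j=1}^J\gamma_j[\varphi_j,\psi_j].$$

Here $\varphi_j,\psi_j$ are multilinear monomials in one common group. We pad with zero terms so that $J=O(L)$ is a power of two. Each $\gamma_j=512J^2\beta/9$ is dyadic with $O(\log n)$ digits, and lies in $[-1,1]$ for large $L$.

*Step 2: A random ranking.* Take a uniform seed $\omega\in\{\pm1\}^r$, with $r=O(\log n)$, made of the following disjoint parts:

- a vector $\tau\in\{\pm1\}^4$, whose number of negative entries we call $k$;
- two signs $\sigma$ and $\iota$;
- an index $j\in\{1,\dots,J\}$;
- bits that, together with $j$, determine a sign $\theta$ with conditional mean $\gamma_j$.

Put $\operatorname{bin}x=\sum_i2^{-i}x_i$, $y=\sigma\theta\varphi_j(x)$, and $z=\sigma\psi_j(x)$. The *level* is $2y+1$ if $\iota=1$, and $2z-1$ otherwise. Give $(\omega,x)$ the key

$$\begin{cases}(1,\ \operatorname{bin}x),&k\le1,\\ (0,\ j,\ \sigma,\ \text{level},\ \sigma\operatorname{bin}x),&k=2,\\ (-1,\ -\operatorname{bin}x),&k\ge3.\end{cases}$$

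Let $K\in\{0,\pm1\}$ be the lexicographic comparison of the keys of $(\omega,x)$ and $(\omega',x')$. Let $K_1$ be the comparison with the last entries omitted. Then

$$K=K_1+H\operatorname{sgn}(\operatorname{bin}x-\operatorname{bin}x'),\qquad H=\mathbf 1_{k,k'\le1}-\mathbf 1_{k,k'\ge3}+\tfrac12(\sigma+\sigma')I .$$

Here $I$ indicates that $k=k'=2$, that $j=j'$, and that the levels computed with $\sigma=\sigma'=1$ agree. Negating all of $\tau,\sigma,\tau',\sigma'$ changes the sign of $H$.

We now average $K$ over independent seeds. The term with $H$ averages to zero. Comparisons decided by the first entry, by $j$, or by $\sigma$ cancel by symmetry. The event $k=k'=2$, with given common values of $j$ and $\sigma$, has probability $(3/8)^2/(4J^2)$. On this event, the four choices of $(\iota,\iota')$ give the level comparisons

$$\frac{y-y'}2,\qquad\frac{z-z'}2,\qquad\frac{1+y-z'+yz'}2,\qquad-\frac{1+y'-z+y'z}2 .$$

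Their mean is $(2y+2z-2y'-2z'+yz'-zy')/8$. Summing over $\sigma$ removes the linear terms. Averaging over $\theta,\theta'$ then leaves $\gamma_j[\varphi_j,\psi_j]/4$. So the average of $K$ is $G_0(x,x')$.

*Step 3: The function.* Choose $r$ disjoint blocks of positions, all of the same even size $B=\Omega(n/\log n)$. Let $\omega_l(x)$ be the product of the bits in block $l$. Define $f(x)$ as the rank of the key of $(\omega(x),x)$. The last entry of the key makes $f$ injective.

Every $x\ne\mathbf 1$ has a better neighbor, obtained as follows.

- If $k=0$, flip any $-1$.
- If $k=1$, flip a $-1$ in the block of the negative entry of $\tau$.
- If $k=2$ or $3$, flip any bit in the block of a negative entry of $\tau$.
- If $k=4$, flip a $+1$ in such a block. One exists because $B$ is even.

Thus $f$ is unimodal.

*Step 4: The error.* Expand $K$ in multilinear monomials $\omega^A\omega'^{A'}x^Sx'^{S'}$. Those with $A=A'=\emptyset$ sum to $G_0$. Substituting the block products turns a monomial into $x^{S\triangle I_A}x'^{S'\triangle I_{A'}}$, where $I_A$ is the union of the blocks indexed by $A$. The resulting polynomial is $G$.

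For fixed seeds, $K_1$ and $H$ depend on at most $N$ bits of $x$ and $N$ bits of $x'$. So their monomials have $|S|,|S'|\le N$, and the absolute coefficients of each sum to at most $4^{r+N}$. Every monomial of $K_1$ that involves a seed therefore acquires degree at least $B-N$.

For the other part of $K$, use

$$\operatorname{sgn}(\operatorname{bin}x-\operatorname{bin}x')=\sum_i\frac{x_i-x_i'}2\prod_{l<i}\frac{1+x_lx_l'}2 .$$

These monomials have $|S\triangle S'|=1$, and their absolute coefficients sum to at most $n$. By the sign symmetry of $H$, all monomials of $H$ have $A\ne A'$. So every monomial of the product acquires degree at least

$$|S\triangle S'\triangle I_{A\triangle A'}|\ge B-2N-1 .$$

Consequently,

$$\|\mathcal D(G-G_0)(u)\|\le4^{r+N}(n+1)\|u\|^{B-2N-2}.$$

The prefactor is polynomial in $n$. For $\|u\|\le1/2$ and large $L$, the bound is at most $2^{-\sqrt n}\|u\|^{10}$. ■

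*Proof of Lemma 2:* Let $V$ be the vector field with components $PW$ and $a_j\delta_j$ in the coordinates $(m,\delta)$. Let $V_i$ be its components in the coordinates $u$. On $M$, put

$$T_i=\frac{\partial V_i}{\partial u_i}+\frac{2u_iV_i}{1-u_i^2}=(1-u_i^2)\frac{\partial}{\partial u_i}\frac{V_i}{1-u_i^2}.$$

Each $1-\bar u_i^2$ divides $P_0$, and $P=P_0^2$. Hence $a_j$ and $T_i$ are polynomials in $m$ divisible by $P_0$. Divergence is invariant under linear changes of coordinates, so on $M$

$$\sum_i\frac{\partial V_i}{\partial u_i}=\operatorname{div}(PW)+\sum_ja_j=PW\cdot\nabla(\Lambda+\log P)=-\sum_i\frac{2u_iV_i}{1-u_i^2}.$$

Thus $\sum_iT_i=0$.

Join $m_\alpha$ to $v_j$ whenever $m_\alpha$ occurs in $\ell_j$. The follower $v_D$ makes this graph connected. For an edge, add $\beta(m)\delta_j$ to the $m_\alpha$-component of $V$, keeping the $\delta$-components unchanged. This adds $\beta$ to the $T_i$ of $v_j$, subtracts $\beta$ from that of $m_\alpha$, and affects no other $T_i$. Working inward from the leaves of a spanning tree, we make all $T_i$ zero. Every $\beta$ used is an integer combination of the original $T_i$, and so is divisible by $P_0$.

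Now fix $i$, and let $g=V_i/(1-u_i^2)$. On $M$, the value of $V_i$ is divisible by $P_0^2$ and its gradient by $P_0$. So $g$ restricts to a polynomial $q_0(m)$, and its gradient on $M$ is polynomial with zero $i$th entry.

Let $\varphi_1,\varphi_2,\dots$ be a rational basis of the linear forms that vanish on $M$ and do not involve $u_i$. On $M$, the differential of $g-q_0^{[i]}$ annihilates both $M$ and $\mathbf e_i$. It therefore equals $\sum_{l\ge1}q_l(m)\varphi_l$ for some polynomials $q_l$. Their degrees are bounded independently of $D$. Define

$$F_i=q_0^{[i]}+\sum_{l\ge1}q_l^{[i]}\varphi_l .$$

This field is admissible and has rational coefficients. Moreover, $(1-u_i^2)F_i$ has the same value and gradient as $V_i$ on $M$. This gives the stated increments.

Under the last hypothesis of the lemma, $q_0$ has no terms of degree below three, and $a_j$ and the other $q_l$ have none below two. So every monomial of the errors has total degree at least three in $(m,\delta)$. This gives the sharper bounds. ■

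*Proof of Lemma 3:* The functions $P-1$ and $\Lambda$ are even in $m$ and vanish at $m=0$. Hence they and their first two derivatives in $\xi$ are $O(\rho^2)$. Taking the squared modulus in (3) gives (4).

Let $\phi=\arg\zeta$, $\sigma=(-1)^j$, and $\vartheta=hPR$. Then $c=R\cos2\phi$ and $\Delta\Lambda=hPW_1\cdot\nabla\Lambda+o(h^2)$. By (2),

$$\log(1+A_j)=\sigma\vartheta\cos2\phi-\frac{\vartheta^2}{4}(1+\cos4\phi)+\frac{\Delta\Lambda-h^2\operatorname{div}W_2}{D}+o(h^2).\tag{8}$$

Define

$$g=\frac\sigma2\sin2\phi-hR\Big(\frac\sigma2\cos2\phi+\frac1{16}\sin4\phi\Big).$$

First omit the error $O(h^{11/4})$ in (3). Then $\phi$ increases by $\vartheta+O(h^3R)$, and $R$ is multiplied by $1+O(h^2)$. Since $hR=\vartheta+o(h)$, Taylor expansion gives

$$\begin{aligned}\Delta g&=\sigma\vartheta\cos2\phi-\sigma\vartheta^2\sin2\phi+hR\vartheta\big(\sigma\sin2\phi-\tfrac14\cos4\phi\big)+O(h^3)\\&=\sigma\vartheta\cos2\phi-\tfrac14\vartheta^2\cos4\phi+o(h^2).\end{aligned}\tag{9}$$

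The function $g$ is singular at $\zeta=0$, where we assign $\phi$ arbitrarily. To remove the singularity, let $\chi(R)$ be $0$ for $R\le h^{7/5}$, be $1$ for $R\ge h^{6/5}$, and be affine in $\log R$ in between. Then $\Delta\chi=O(h^2/|\log h|)$. Where $\chi\ne1$, we have $\Delta g=O(hR)=O(h^{11/5})$. Hence $\Delta(\chi g)=\Delta g+o(h^2)$.

The function $\chi g$ is $O(h^{-7/10})$-Lipschitz in $\zeta$. Restoring the omitted error therefore changes $\Delta(\chi g)$ by $O(h^{11/4-7/10})=o(h^2)$.

Put $\Gamma_j=\chi g+\Lambda/D$, so that $|\Gamma_j|\le1/2+o(1)$. By (8) and (9),

$$\log(1+A_j)=\Delta\Gamma_j-h^2k+o(h^2),$$

which is equivalent to (5). ■

*Proof of Lemma 5:* We have $k\ge z^4/D\ge0$. So $Y$ is nonincreasing, $|w|$ grows at most linearly, and solutions exist for all positive times. We first show that for each $\eta>0$, there is $\beta>0$ such that

$$|w(t)|+Y(t)\ge\eta\quad\Longrightarrow\quad\int_t^{t+1}k\ge\beta .\tag{10}$$

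Take $t=0$, and put $I(t)=\int_0^tk$. We may assume $I(1)\le1$. On $[0,1]$, the function $\bar w=we^{I}$ has derivative

$$\theta_2Y(0)e^{-I}\in[e^{-4}Y(0),\,e^3Y(0)].$$

Consider the interval $[3/4,1]$ if $\bar w(1/2)\ge0$, and $[0,1/4]$ otherwise. On it, $\bar w$ has constant sign and

$$|\bar w|\ge|\bar w(1/2)|+e^{-4}Y(0)/4 .$$

Also, $|w(0)|\le|\bar w(1/2)|+e^3Y(0)$. Hence on this interval, $\theta_1w$ has constant sign and modulus at least $c_0\eta$, for an absolute constant $c_0>0$.

Choose $a>0$ with $a^5\le c_0\eta/2$ and $a\le c_0\eta/32$. While $|z|\le a$, the variable $z$ moves in one fixed direction with speed at least $c_0\eta/2$. So it crosses $[-a,a]$ at most once during the interval, and spends time at most $1/8$ there. Thus $I(1)\ge a^4/(8D)$, which proves (10).

By (10), $Y(t+1)\le e^{-2\beta}Y(t)$ whenever $Y(t)\ge\eta$. Hence $Y\to0$ uniformly. Again by (10),

$$|w(t+1)|\le\max\{\eta,\,e^{-\beta}|w(t)|\}+e^3Y(t).$$

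So $w$ is uniformly bounded, and $|w|\le2\eta$ after a uniform time. Since $\eta$ is arbitrary, $w\to0$ uniformly.

Finally, $|z|$ decreases at rate at least $|z|^5/2$ whenever $|z|^5\ge2e^3|w|$. Likewise, $R$ decreases at rate at least $R^3/2$ whenever $R^2\ge12z^4$. Therefore $z$, and then $R$, are uniformly bounded and tend to zero uniformly. ■
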